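# Offline Minimax Learning When the Opponent's Type Is Never Logged

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for offline learning in zero-sum games with public and private information assume that the log records both players' types. We ask what can be learned when the opponent's type is erased and the log shows only that it stayed fixed over a session of $m$ rounds. Let $B$ be the number of opponent actions, $C$ a bound on the unilateral prescriptive concentrability, and $\varepsilon$ the target exploitability. With no bound on the number of hidden types, we prove that the session length needed to identify an $\varepsilon$-minimax policy is $\tilde\Theta(B^{1/4}\sqrt C/\varepsilon)$. Above this threshold the optimal number of sessions is $\exp(\tilde\Theta(\sqrt B\,C/(m\varepsilon^2)))$, up to a polynomial factor, until $m$ reaches $\tilde\Theta(C/\varepsilon^2)$, where it becomes polynomial. For fixed $B$, the threshold and the exponent are tight up to constants.

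## 1 Introduction

Offline reinforcement learning seeks a good policy from a fixed log of past decisions. In a zero-sum game, that policy must withstand an opponent who departs from the logged behavior. The log therefore has to cover unilateral deviations from an equilibrium, and pessimistic algorithms succeed when it does (Cui and Du, 2022; Zhong et al., 2022).

Liu et al. (2026) extended this theory to games in which each player sees a public context and a private type. They defined unilateral prescriptive concentrability and proved an $\tilde O(1/\sqrt n)$ exploitability bound. Their learner reads both private types from every record.

The opponent's type is the entry most likely to be missing from a real log. A firm knows its own costs, the actions taken and its own payoff, but seldom its rival's valuation. This loss would be harmless if the rival kept its logged policy. It matters for minimax play because a best response can depend on exactly the variable that was erased.

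In a tabular game, a type label only tells the learner which records belong together. A weaker form of this information often survives: a session identifier or a rotating pseudonym links a few rounds against the same opponent. We ask *how many rounds must be linked before the type itself is no longer needed*.

Estimating each opponent's best response separately takes about $C/\varepsilon^2$ rounds. We show that much shorter sessions suffice, and we determine their cost. Our contributions are the following.

- **The Identification Threshold.** Sessions of length $\tilde\Theta(B^{1/4}\sqrt C/\varepsilon)$ are necessary and sufficient. Below this length, two fully covered games can produce identically distributed logs and have no $\varepsilon$-minimax policy in common. The size of the coverage coefficient thus limits what can be learned even from infinite data.
- **The Trade-off Between Length and Number of Sessions.** Between this threshold and $\tilde\Theta(C/\varepsilon^2)$, we prove matching upper and lower bounds on the exponent of the sample complexity, up to logarithmic factors.
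- **A Pessimistic Algorithm Without Types.** The upper bound is attained without knowing either behavior policy, and it does not depend on the number of opponent types.

## 2 Preliminaries

### 2.1 The Game and the Exploitability Gap

We use the model of Liu et al. (2026), with rewards rescaled to $[0,1]$. All spaces are finite. Nature draws a public context and two types $(c,x,y)\in\mathcal C\times\mathcal X\times\mathcal Y$ from $\rho$. The learner plays $a\in\mathcal A$ from $\pi_1(\cdot\mid c,x)$, and the opponent plays $b\in\mathcal B$ from $\pi_2(\cdot\mid c,y)$. The opponent pays the learner $r(c,x,y,a,b)$, whose expectation is $V(\pi_1,\pi_2)$.

For a nonnegative function $f$ on $\mathcal C\times\mathcal X\times\mathcal A$, define
$$q_f(c,y,b)=\sum_{x,a}\rho(x\mid c,y)f(c,x,a)\,r(c,x,y,a,b),\qquad v(f)=\mathbb E_{c,y}\min\{1,\min_b q_f(c,y,b)\}.$$
For a policy, $v(\pi_1)=\min_{\pi_2}V(\pi_1,\pi_2)$. The **exploitability gap** is $\mathrm{Gap}(\pi_1)=V^\star-v(\pi_1)$, where $V^\star=\max_{\pi_1}v(\pi_1)$. The functional $v$ is concave and monotone. It is 1-Lipschitz for $\|f\|=\mathbb E_{c,x}\sum_a|f(c,x,a)|$.

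### 2.2 Offline Data Without the Opponent's Type

The data come from unknown behavior policies $\mu_1(a\mid c,x)$ and $\mu_2(b\mid c,y)$. A **session of length $m$** draws $(c,y)$ from $\rho$ once and then runs $m$ conditionally independent rounds. Each round draws $x\sim\rho(\cdot\mid c,y)$, $a\sim\mu_1$ and $b\sim\mu_2$, and records $(c,x,a,b,r)$. The learner receives $n$ independent sessions and never sees $y$. For $m=1$, this is the dataset of Liu et al. with one column removed.

### 2.3 Coverage and Sample Complexity

The unilateral prescriptive concentrability $C^\star_{\rm Pres}$ is at most $C$ if some equilibrium $(\pi_1^\star,\pi_2^\star)$ has the following property. Every pair $(\pi_1^\star,\pi_2)$ or $(\pi_1,\pi_2^\star)$ gives each tuple $(c,x,y,a,b)$ at most $C$ times its probability under $(\mu_1,\mu_2)$. Whenever $\rho(c,x,y)>0$, this implies, for all $a$ and $b$,
$$\pi_1^\star(a\mid c,x)\le C\mu_1(a\mid c,x)\mu_2(b\mid c,y)\qquad\text{and}\qquad \mu_2(b\mid c,y)\ge 1/C. \tag{1}$$
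The second inequality is the first summed over $a$. In particular, $C\ge|\mathcal B|$.

Let $\mathcal G(d,B,C)$ be the class of instances with $|\mathcal C||\mathcal X||\mathcal A|\le d$, $|\mathcal B|=B\ge2$ and $C^\star_{\rm Pres}\le C$. The size of $\mathcal Y$ is unrestricted. Let $n^\star(m,\varepsilon)$ be the least $n$ for which some learner achieves gap at most $\varepsilon$ with probability at least $2/3$ on every instance of the class. It is $\infty$ if no such $n$ exists. We write
$$L=\lceil\log_2(2B)\rceil,\qquad \ell=\min\{B,\log(1/\varepsilon)\},\qquad \Lambda=\frac{\sqrt B\,C}{m\varepsilon^2}.$$
Tildes hide powers of $L$ and $\ell$ only. The letter $K$ denotes a universal constant that may change from line to line.

## 3 Hidden Types and the Limits of Offline Learning

Given $(c,y)$, the mean of any session statistic is a polynomial of degree at most $m$ in the law of one round. The target $\min_b q_{\pi_1}(c,y,b)$ is not such a polynomial, for two reasons. It is a minimum over actions, and each term involves division by the propensity $\mu_2(b\mid c,y)$, which varies with the hidden type. The next theorem measures the combined cost.

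**Theorem 3.1 (Lower Bounds).** *There are universal constants $c_0,\varepsilon_0>0$ such that the following holds for $C\ge4B$, $0<\varepsilon\le\varepsilon_0$ and $d\ge4L/\varepsilon^2$.*

*(a) If $m\le c_0B^{1/4}\sqrt C/(L\varepsilon)$, then two instances in $\mathcal G(d,B,C)$ have the same session law, and no policy has gap at most $\varepsilon$ in both. Hence $n^\star(m,\varepsilon)=\infty$.*

*(b) If $m\le c_0C/(L^3\varepsilon^2)$, then $n^\star(m,\varepsilon)\ge\exp(c_0\Lambda/L^2)$.*

The hard instances have one context, independent types, deterministic rewards and two learner actions. Every joint action is logged with probability at least $1/C$ in every state. The two instances differ only in the distribution of $y$.

**Proof Sketch.** For a single opponent action, we build two priors whose Poisson counts are within $\exp(-\tilde\Omega(C/(m\varepsilon^2)))$ of each other. One prior makes the action better for the opponent by order $\varepsilon$ with constant probability, and the other almost never does. We assign these priors to the actions so that any $o(\sqrt B)$ assignments look the same in both instances. This multiplies the exponent by $\sqrt B$ and gives (b).

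A discrepancy of size $e^{-Km}$ between two session laws can be cancelled exactly by a small change of priors. Identification therefore fails once $\Lambda$ exceeds $m$, up to logarithms. Solving $\Lambda=m$ gives the threshold in (a). Appendix A.1 contains the full argument.

## 4 Offline Learning from Session Logs

### 4.1 Session Statistics and the Pessimistic Objective

Our basic tool estimates the square root of a Poisson mean with arbitrarily small noise, in exchange for a signed weight.

**Lemma 4.1 (Sharpening a Poisson Count).** *There are randomized rules $Z\mapsto(S,U)$, with $U>0$ almost surely, such that for $u\ge0$, $Z\sim\mathrm{Poi}(u^2/2)$ and every bounded measurable $H$,*
$$\mathbb E[S\,H(U)]=\mathbb E\,H(|u+\zeta|).$$
*The law of $\zeta$ depends only on the rule. For $B$ copies $\zeta_b$ of $\zeta$:*

- *the **plain** rule has $S=1$ and $\mathbb E\max_b|\zeta_b|\le\sqrt{2L}$;*
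- *the **sharpened** rule with parameter $\sigma>0$ has $|S|\le e^{\sigma^2/2}$ and $\mathbb E\max_b|\zeta_b|\le10L/\sigma$.*

Set $\gamma=\varepsilon/11$, $\eta=\sqrt{2C/m}$ and $\sigma=80\eta L/\gamma$. Call sessions *long* if $m\ge256LC/\gamma^2$, and *short* otherwise.

For long sessions we use the plain rule and the polynomial $\mathsf A(z)=\prod_bz_b$. For short sessions we use the sharpened rule and a multilinear polynomial $\mathsf A$ within $\gamma$ of $\prod_bz_b$ on $\{0,1\}^B$. Such a polynomial exists with degree $O(\sqrt{B\log(1/\gamma)})$ (Buhrman et al., 1999), and trivially with degree $B$. We may therefore take its degree to be $D\le K\sqrt{B\ell}$.

The algorithm searches over importance weights $w$, each of which stands for the unnormalized policy $w\mu_1$. Let $\mathcal W$ be the set of functions $\mathcal C\times\mathcal X\times\mathcal A\to\gamma\mathbb Z\cap[0,C]$.

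> **Algorithm 1: Pessimistic Learning from Sessions**
>
> 1. For each $w\in\mathcal W$ and each session, compute a statistic $T_w$ with fresh randomness:
>    - **Split.** Draw independent $M_1,M_2\sim\mathrm{Poi}(m/4)$. If $M_1+M_2>m$, set $T_w=0$. Otherwise take consecutive batches of $M_1$ and $M_2$ rounds and continue.
>    - **Estimate propensities.** For each $b$, count the rounds of the first batch with action $b$. Apply the rule to get $(S_b,U_b)$. Set $\hat p_b=2U_b^2/m$ and $W_b=4C\hat p_b$.
>    - **Estimate payoffs.** Keep each round of the second batch with action $b$ independently with probability $r\cdot\min\{w(c,x,a)/W_b,1\}$. Apply the rule to the number kept to get $(S_b',U_b')$. Set $\hat q_b=\min\{1,(2\eta U_b')^2\}$.
>    - **Combine.** Set $T_w=\int_0^1\mathsf A\big((S_bS_b'\,\mathbf 1\{\hat q_b>t\})_{b\in\mathcal B}\big)\,dt$.
> 2. Let $\bar T_w$ be the average of $T_w$ over sessions. Let $\hat\mu_1$ be the empirical behavior policy in the first rounds of the sessions, arbitrary at unseen $(c,x)$.
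> 3. Choose $\hat w\in\mathcal W$ to maximize $\bar T_w$ subject to $\sum_aw(c,x,a)\hat\mu_1(a\mid c,x)\le1$ for all $(c,x)$.
> 4. Return any policy $\hat\pi_1\ge\hat w\hat\mu_1$.

Clipping at $W_b$ provides the pessimism. Call $w$ *covered* if $w(c,x,a)\le C\mu_2(b\mid c,y)$ for all $a,b$ whenever $\rho(c,x,y)>0$.

**Lemma 4.2 (Approximate Pessimism).** *Suppose $C^\star_{\rm Pres}\le C$, and that sessions are long or $m\ge600L\sqrt{DC}/\gamma$. Then $|T_w|\le T_{\max}$, where $T_{\max}=1$ for long sessions and $T_{\max}=e^{2D\sigma^2}$ for short ones. Every $w\in\mathcal W$ satisfies $\mathbb ET_w\le v(w\mu_1)+3\gamma$. Every covered $w$ also satisfies $\mathbb ET_w\ge v(w\mu_1)-3\gamma$.*

### 4.2 Sample Complexity Analysis

**Theorem 4.3 (Upper Bounds).** *Let $0<\varepsilon,\delta\le1/3$ and $n_0=KC^2\varepsilon^{-2}\big(d\log(C/\varepsilon)+\log(1/\delta)\big)$. On every instance in $\mathcal G(d,B,C)$, Algorithm 1 achieves $\mathrm{Gap}(\hat\pi_1)\le\varepsilon$ with probability at least $1-\delta$ in either of these cases:*

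*(a) $m\ge KL(B\ell)^{1/4}\sqrt C/\varepsilon$ and $n\ge n_0\exp(KL^2\sqrt\ell\,\Lambda)$;*

*(b) $m\ge KLC/\varepsilon^2$ and $n\ge n_0$.*

**Proof Sketch.** Poisson batch sizes make the estimates for different actions independent. Sharpening one estimate to accuracy $\varepsilon$ costs a weight $\exp(\tilde O(C/(m\varepsilon^2)))$. Each monomial of $\mathsf A$ multiplies only $\tilde O(\sqrt B)$ such weights, so $|T_w|\le\exp(\tilde O(\Lambda))$. The batches overrun the session with probability $e^{-\Omega(m)}$, and the resulting bias is small when $m$ exceeds $\tilde O(\Lambda)$. Both lemmas and the theorem are proved in Appendix A.2.

Under the hypotheses of Theorem 3.1, the two theorems give three regimes. The boundaries are stated up to powers of $L$ and $\ell$.

| Session length | Number of sessions $n^\star$ |
|---|---|
| $m\ll B^{1/4}\sqrt C/\varepsilon$ | $\infty$ |
| $B^{1/4}\sqrt C/\varepsilon\ll m\ll C/\varepsilon^2$ | $\exp\big(\tilde\Theta(\sqrt B\,C/(m\varepsilon^2))\big)$, up to the factor $n_0$ |
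| $m\gg C/\varepsilon^2$ | at most $n_0$ |

For fixed $B$, both $L$ and $\ell$ are bounded, so the threshold and the exponent are determined up to constants. For large $B$, the second transition is abrupt: $n^\star$ falls from at least $e^{\Omega(\sqrt B)}$ to $n_0$ while $m$ grows by a factor $O(L^4)$.

## 5 Related Work

**Offline Games and Hidden Types.** Our model and coverage coefficient are those of Liu et al. (2026), who build on Cui and Du (2022). Their guarantees require full-state logs. In online Bayesian Stackelberg games with unknown types, Bollini et al. (2026) likewise work with feedback that reveals the type. Guo (2026) studies identification of an opponent's strategy under showdown censoring. We know of no earlier bound on the session length needed for minimax learning.

**Mixtures Observed in Groups.** The closest statistical results concern a population of $n$ coins, each tossed $m$ times. The distribution of their biases can be estimated at Wasserstein rate $1/m$ when $m=O(\log n)$ (Tian et al., 2017), and at rate $1/\sqrt{m\log n}$ over a larger range (Vinayak et al., 2019). Our bounds take this form when $B$ and $C$ are constant. The dependence on $B$ and $C$ has no counterpart in that model, which has one coin per unit and no action selection.

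A mixture of $k$ distributions is identified from groups of $2k-1$ samples (Vandermeulen and Scott, 2019; see also Rabani et al., 2014), whereas our bounds are uniform in $k$. Lee and Weidner (2021) and Ma et al. (2022) use polynomials in an unknown propensity for treatment effects and off-policy evaluation. Our use of complex analysis to bound distances between mixtures is related to work on population recovery (Polyanskiy et al., 2017). Lemma 4.1 combines the classical Poisson representation of the noncentral chi-squared law with a deconvoluting kernel (Stefanski and Carroll, 1990).

**Approximate Degree.** For constant $\varepsilon$ and $C$ of order $B$, our threshold is $\tilde\Theta(B^{3/4})$. This is the approximate degree of surjectivity (Sherstov, 2018; Bun et al., 2018), and that special case is closely related to their results. Our lower bound follows the plan of Bun et al.: compose an outer witness with a rapidly decaying, nearly one-sided inner witness, and then remove a small residual. Their surjectivity theorem concerns a Boolean function at constant error. The inner witness of Lemma A.1 and the estimator of Section 4 supply the joint dependence on coverage, accuracy and the number of sessions. Bogdanov et al. (2019) prove related trade-offs between degree and coefficient size for symmetric Boolean functions.

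## 6 Conclusion

A minimax policy can be learned offline without recording the opponent's type, provided the log links $\tilde\Theta(B^{1/4}\sqrt C/\varepsilon)$ rounds at a time. Sessions much shorter than $C/\varepsilon^2$ carry an unavoidable exponential cost, whose exponent we determined up to logarithmic factors.

Three limitations remain. The bounds differ by powers of $L$ and $\ell$ when $B$ grows. Algorithm 1 enumerates a grid and is not computationally efficient. Finally, the hard instances use very large type spaces, and we have not determined the optimal rates when $|\mathcal Y|$ is small.

## A Proofs

We write $\hat f(\omega)=\int e^{-i\omega s}f(s)\,ds$, and $\|\cdot\|_1$ for the $L^1$ norm or the total mass of the absolute value of a measure. We use two classical facts.

**Bernstein's inequality** (Boas, 1954, Chapter 11). If $f\in L^1(\mathbb R)$ and $\hat f$ is supported in $[-\sigma,\sigma]$, then $\|f'\|_1\le\sigma\|f\|_1$.

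**The Ehlich–Zeller and Rivlin–Cheney bound** (see Nisan and Szegedy, 1994). Suppose the values $p(0),\dots,p(J)$ of a real polynomial lie in an interval of length $R$, and $|p'|\ge t>0$ somewhere in $[0,J]$. Then $\deg p\ge\sqrt{tJ/(t+R)}$.

### A.1 Proof of Theorem 3.1

#### A.1.1 Priors for a Single Action

**Lemma A.1.** *There are universal constants $\alpha_0\in(0,1)$ and $K_0\ge1$ with the following property. Let $k\ge K_0$ be an integer, and let $h>0$ satisfy $\sigma:=1/(400kh)\ge K_0$. Put $E=\mathbb R\setminus(\{0\}\cup[h,\infty))$. Then there are probability measures $\nu_0,\nu_1$ on $\mathbb R$ such that, for $i=0,1$:*

1. *$\nu_0(\{0\})=0$ and $\alpha:=\nu_1(\{0\})\ge\alpha_0$;*
2. *$\int_E(1+|s|/h)\,d\nu_i\le K_02^{-k}$;*
3. *$\int e^{s^2}d\nu_i\le1+K_0(h^2+2^{-k})$;*
4. *for every real $u$, the mixtures $R_i=\int\mathrm{Poi}((u+s)^2)\,\nu_i(ds)$ satisfy $\|R_1-R_0\|_1\le K_0e^{-\sigma^2/12}$.*

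*Proof.* **Step 1: a one-sided measure with vanishing moments.** For $-4k<j\le4k$, put $\vartheta_j=j\pi/(4k)$ and
$$x_j=16k^2\sin^2(\vartheta_j/2),\qquad \lambda_j=\left(\frac{\sin(k\vartheta_j/2)}{k\sin(\vartheta_j/2)}\right)^6,\qquad\lambda_0=1.$$
Then $j^2\le x_j\le\pi^2j^2/4$ and $\lambda_j\le\min\{1,(4/|j|)^6\}$. Hence $\sum_j\lambda_j(1+x_j^2)\le K$.

Let $\psi_1$ and $\psi_0$ be the sums of $\lambda_j\delta_{hx_j}$ over even and odd $j$, respectively, and let $\psi=\psi_1-\psi_0$. Neither $\psi_0$ nor $\psi_1$ charges $E$.

If $p$ is a polynomial of degree less than $k$, then $\lambda_jp(hx_j)$ is a trigonometric polynomial in $\vartheta_j$ of degree less than $4k$. Since $\sum_j(-1)^je^{il\vartheta_j}=0$ for $|l|<4k$, we get $\int p\,d\psi=0$.

**Step 2: removing low frequencies.** Fix a real even Schwartz function $\chi$ such that $\hat\chi=1$ on $[-1,1]$ and $\hat\chi=0$ outside $[-2,2]$. Define $\beta(s)=\int\sigma\chi(\sigma(s-t))\,\psi(dt)$. The Fourier transform of the signed measure $\psi-\beta\,ds$ vanishes on $[-\sigma,\sigma]$.

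Expand the integrand in $t$ about $0$ to order $k-1$. The polynomial part integrates to zero by Step 1. On the support of $\psi$ we have $0\le\sigma t\le k/25$. The integral form of the remainder therefore gives
$$\int(1+\sigma|s|)|\beta(s)|\,ds\le\|\psi\|_1\frac{(k/25)^k}{k!}\int(1+k+|z|)\,|\chi^{(k)}(z)|\,dz.$$
Bernstein's inequality and the identity $z\chi^{(k)}=(z\chi)^{(k)}-k\chi^{(k-1)}$ bound the last integral by $Kk2^k$. Using $k!\ge(k/e)^k$, $2e/25<1/4$ and $1/h=400k\sigma$, we obtain
$$\int(1+|s|/h)|\beta(s)|\,ds\le Kk^24^{-k}\le K2^{-k}.\tag{2}$$
Set $\tilde\nu_1=\psi_1+\beta_-\,ds$ and $\tilde\nu_0=\psi_0+\beta_+\,ds$. These are positive measures of mass at most $K$, and their difference is $\psi-\beta\,ds$.

**Step 3: tests based on a Poisson count.** For $H:\{0,1,\dots\}\to[-1,1]$, consider the entire function
$$f(z)=e^{-z^2}\sum_{j\ge0}H(j)\,e^{-(u+z)^2}\frac{(u+z)^{2j}}{j!}.$$
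For $z=s+it$ we have $|u+z|^2-\operatorname{Re}\big((u+z)^2\big)=2t^2$. Hence $|f(s+it)|\le e^{-s^2+3t^2}$. Shifting the contour to $t=-\omega/6$ gives $|\hat f(\omega)|\le\sqrt\pi\,e^{-\omega^2/12}$. By Fourier inversion and Step 2,
$$\left|\int f\,d(\tilde\nu_1-\tilde\nu_0)\right|\le K\int_{|\omega|>\sigma}e^{-\omega^2/12}d\omega\le Ke^{-\sigma^2/12}.\tag{3}$$

**Step 4: normalization.** Let $Z_i=\int e^{-s^2}d\tilde\nu_i$ and $\nu_i=e^{-s^2}\tilde\nu_i/Z_i$. The unit atom at $0$ gives $1\le Z_1\le K$. Taking $H\equiv1$ in (3) gives $|Z_1-Z_0|\le Ke^{-\sigma^2/12}$. So $Z_0\ge1/2$ when $K_0$ is large.

Property 1 holds with $\alpha=1/Z_1$, and property 2 follows from (2). For property 3,
$$\int e^{s^2}d\nu_i=1+\frac1{Z_i}\int(1-e^{-s^2})\,d\tilde\nu_i\le1+2\Big(h^2\sum_j\lambda_jx_j^2+\|\beta\|_1\Big).$$
Finally, (3) says that $\|Z_1R_1-Z_0R_0\|_1\le Ke^{-\sigma^2/12}$. Together with the bound on $|Z_1-Z_0|$, this gives property 4. ∎

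#### A.1.2 Priors for All Actions

Let $J=B-1$ and $\kappa=2/C$, so that $B\kappa\le1/2$. Let $\mathcal O=\{0\}\cup([J]\times\{0,1\})$. The symbol $0$ stands for an opponent action with a fixed payoff $\theta$, and $(b,o)$ stands for action $b$ with payoff $o$.

Call a law $P$ on $\mathcal O$ *valid* if it gives each of the $B$ actions probability at least $\kappa$. Valid laws form a convex set. Define
$$q_b(P)=\frac{P(b,1)}{P(b,0)+P(b,1)},\qquad F(P)=\min\{\theta,\min_{b\in[J]}q_b(P)\}.$$

**Proposition A.2.** *There are universal constants $c_1,\varepsilon_1>0$ such that the following holds for $\varepsilon\le\varepsilon_1$ and $\log(1/\varepsilon)\le m\le c_1C/(L^3\varepsilon^2)$. There exist $\theta\in[0,1]$ and priors $\Pi_\pm$ on valid laws with $\mathbb E_{\Pi_+}F-\mathbb E_{\Pi_-}F\ge30\varepsilon$, for which $\Delta=\int P^{\otimes m}\,d(\Pi_+-\Pi_-)$ satisfies*
$$\|\Delta\|_1\le2e^{-c_1\Lambda/L^2}+12e^{-10m}.$$

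*Proof.* **Step 1: parameters.** Set
$$M=160m,\qquad u=\sqrt{M\kappa}/2,\qquad\tau=1000\varepsilon/\alpha_0,\qquad h=\tau u.$$
Choose $\varepsilon_1$ so that $K_0\tau^2\le1/2$. Take $k=L+k_0$, with the universal integer $k_0$ large enough that $k\ge K_0$ and $JK_02^{-k}\le\alpha_0/64$.

Then $\sigma^2=(400kh)^{-2}$ is within universal constant factors of $C/(L^2m\varepsilon^2)$. For small $c_1$, the upper bound on $m$ makes $\sigma^2/L$ so large that Lemma A.1 applies and
$$JK_0e^{-\sigma^2/12}\le e^{-\sigma^2/24}\le1/2.\tag{4}$$

For $s\in\mathbb R^J$, define intensities on $\mathcal O$ by
$$I_s(0)=\tfrac12-J\kappa\ge\kappa,\qquad I_s(b,0)=\kappa,\qquad I_s(b,1)=(u+s_b)^2/M.$$
Their sum lies between $1/2$ and $3/4+2\|s\|_2^2/M$. Let $P_s$ be $I_s$ normalized to a probability law. It is valid whenever $\|s\|_2^2\le M/8$.

We have $q_b(P_s)=Q(s_b/u)$, where $Q(t)=(1+t)^2/((1+t)^2+4)$. The function $Q$ is 1-Lipschitz on $\mathbb R$ and increasing on $[0,\infty)$. It satisfies $Q(0)=1/5$ and $Q'\ge1/8$ on $[0,1]$. Set $\theta=Q(\tau)\ge1/5+\tau/8$.

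**Step 2: assigning priors to actions.** Let $\phi(z)=(1-\alpha)^{|z|}$ on $\{0,1\}^J$, where $|z|$ is the Hamming weight. Suppose a polynomial approximates $\phi$ within $\alpha/4$. Averaging over permutations gives a univariate polynomial $p$ of no larger degree, with $p(0)-p(1)\ge\alpha/2$ and $p(0),\dots,p(J)\in[-1/4,5/4]$. By the bound quoted above, its degree is at least $D'=\lceil\sqrt{\alpha J}/2\rceil$.

Linear programming duality now gives two distributions $\Phi_\pm$ on $\{0,1\}^J$. They agree on all polynomials of degree less than $D'$, and $\mathbb E_{\Phi_+}\phi-\mathbb E_{\Phi_-}\phi\ge\alpha/2$. Draw $z\sim\Phi_\pm$, and then draw $s_b\sim\nu_{z_b}$ independently. Write $\mathbb E_\pm$ for the resulting expectations.

**Step 3: separation.** Let $F^0(s)=\frac15+(\theta-\frac15)\mathbf 1\{\text{no }s_b\text{ equals }0\}$. This is the value of $F(P_s)$ after every coordinate in $E$ is replaced by $h$. Hence
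$$|F(P_s)-F^0(s)|\le\tau\sum_b\mathbf 1\{s_b\in E\}(1+|s_b|/h).$$
By property 2, the right side has mean at most $\alpha_0\tau/64$. By property 1, $\mathbb E[F^0\mid z]=\frac15+(\theta-\frac15)\phi(z)$. Therefore
$$\mathbb E_+F(P_s)-\mathbb E_-F(P_s)\ge\frac{\alpha_0\tau}{16}-\frac{\alpha_0\tau}{32}\ge31\varepsilon.$$

**Step 4: closeness of the data.** Suppose we observe independent Poisson counts with means $MI_s(\cdot)$. Only the counts of the symbols $(b,1)$ depend on $s$. Given $z$, their joint law is $\bigotimes_b\big(R_0+z_b(R_1-R_0)\big)$.

Expand this product in $z$. Monomials of degree less than $D'$ have the same mean under $\Phi_+$ and $\Phi_-$. By property 4 and (4), the two laws of the counts differ in $\|\cdot\|_1$ by at most
$$\sum_{j\ge D'}\binom Jj\|R_1-R_0\|_1^j\le2e^{-D'\sigma^2/24}\le2e^{-c_1\Lambda/L^2},$$
after decreasing $c_1$ if necessary.

List the counted symbols in random order. Given $s$ and their number, they are i.i.d. from $P_s$. Their number is Poisson with mean at least $M/2$, so it is less than $m$ with probability at most $e^{-M/16}=e^{-10m}$. Passing from the counts to $m$ draws thus adds at most $4e^{-10m}$ to the distance.

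**Step 5: validity.** We have $Jh^2\le\tau^2M/8$. By property 3 and Markov's inequality, under either prior,
$$\Pr(\|s\|_2^2>M/8)\le\exp\big(-M/8+K_0Jh^2+JK_02^{-k}\big)\le2e^{-10m}.$$
Let $\Pi_\pm$ be the law of $P_s$ conditioned on $\|s\|_2^2\le M/8$. Conditioning adds at most $8e^{-10m}$ to the distance. It reduces the separation by at most $4e^{-10m}\le4\varepsilon^{10}\le\varepsilon$. ∎

#### A.1.3 Exact Cancellation

**Lemma A.3.** *Let $\Delta$ be a permutation-invariant signed measure on $\mathcal O^m$. Then $\Delta=\int P^{\otimes m}\,d\Upsilon(P)$ for a finitely supported signed measure $\Upsilon$ on valid laws with $\|\Upsilon\|_1\le(6e)^m\|\Delta\|_1$.*

*Proof.* Let $P_0$ be a law that gives each action probability $1/B\ge2\kappa$. For each $o\in\mathcal O$, the law $P^o=(P_0+\delta_o)/2$ is valid, and $\delta_o=2P^o-P_0$. Substituting this in every coordinate writes $\Delta$ as a combination of products $P_1\otimes\dots\otimes P_m$ of valid laws. The total absolute weight is at most $3^m\|\Delta\|_1$.

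Since $\Delta$ is invariant, each product may be replaced by its average over permutations. By polarization, that average equals
$$\frac1{m!}\sum_{\emptyset\ne S\subseteq[m]}(-1)^{m-|S|}|S|^m\Big(\frac1{|S|}\sum_{i\in S}P_i\Big)^{\otimes m}.$$
The laws in parentheses are valid by convexity. The weights sum in absolute value to at most $2^mm^m/m!\le(2e)^m$. ∎

#### A.1.4 From Priors to Games

**Lemma A.4.** *Let $\Pi_\pm$ be priors on valid laws with $\mathbb E_{\Pi_+}F-\mathbb E_{\Pi_-}F\ge20\varepsilon$, and let $\Delta=\int P^{\otimes m}d(\Pi_+-\Pi_-)$. If $d\ge4L/\varepsilon^2$, there are two instances in $\mathcal G(d,B,C)$ whose session laws differ by at most $\|\Delta\|_1$ in $\|\cdot\|_1$, and no policy has gap at most $\varepsilon$ in both.*

*Proof.* By Carathéodory's theorem, we may assume that each prior has finite support, without changing the means of $F$ and $P^{\otimes m}$. Let $v_0$ be the midpoint of the two means of $F$.

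**The games.** There is one context, $\mathcal A=\{\mathrm{in},\mathrm{out}\}$ and $\mathcal B=\{0,\dots,J\}$. The learner's type is uniform on $[X]$, where $X=\lceil L/\varepsilon^2\rceil$, and is independent of $y$. The opponent's type is $y=(P,\xi)$. Here $P\sim\Pi_\pm$, and given $P$, the table $\xi$ has independent entries $\xi(x,b)\sim\mathrm{Bernoulli}(q_b(P))$. The rewards are
$$r(x,y,\mathrm{out},b)=v_0,\qquad r(x,y,\mathrm{in},0)=\theta,\qquad r(x,y,\mathrm{in},b)=\xi(x,b)\quad(b\ge1).$$
Let $\mu_1$ be uniform, and let $\mu_2(\cdot\mid y)$ be the action marginal of $P$. Every joint action has probability at least $\kappa/2=1/C$, so $C^\star_{\rm Pres}\le C$.

**The data.** A session can be simulated from $m$ draws from $P$, which supply the opponent's actions and payoff bits. Draw the learner's types and actions uniformly. When a pair $(x,b)$ with $b\ge1$ first occurs, set $\xi(x,b)$ to that round's bit, and reuse it afterwards. This simulation is the same in both games, so it cannot increase $\|\cdot\|_1$ distance.

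**The values.** Always playing "in" guarantees $v_{\rm in}=\mathbb E\min\{\theta,\min_bX^{-1}\sum_x\xi(x,b)\}$. By the sub-Gaussian maximal inequality, $|v_{\rm in}-\mathbb EF|\le\sqrt{\log(2J)/(2X)}\le\varepsilon$. So $v_{\rm in}\ge v_0+9\varepsilon$ in the first game and $v_{\rm in}\le v_0-9\varepsilon$ in the second.

Let $t$ be a policy's average probability of playing "in". Since $v$ is concave and invariant under permutations of $[X]$, we have $v(\pi_1)\le tv_{\rm in}+(1-t)v_0$. The gap is therefore at least $9\varepsilon(1-t)$ in the first game and at least $9\varepsilon t$ in the second. ∎

**Proof of Theorem 3.1.** Let $m_0=\lfloor\sqrt{c_1/10}\,B^{1/4}\sqrt C/(L\varepsilon)\rfloor$. Then $m\le m_0$ if and only if $c_1\Lambda/L^2\ge10m$. Since $C\ge4B$ and $L^2\le KB^{1/4}$, a small enough $\varepsilon_0\le\varepsilon_1$ ensures that $\log(1/\varepsilon)\le m_0\le c_1C/(L^3\varepsilon^2)$.

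(a) Apply Proposition A.2 with $m=m_0$, so that $\|\Delta\|_1\le14e^{-10m}$. Lemma A.3 gives $\Upsilon$ with $\|\Upsilon\|_1\le14e^{-7m}\le\varepsilon$. Its total mass is zero because that of $\Delta$ is. Writing $\Upsilon=\Upsilon_+-\Upsilon_-$ for its Jordan decomposition, define the priors
$$\Pi_\pm'=\frac{\Pi_\pm+\Upsilon_\mp}{1+\|\Upsilon\|_1/2}.$$
They give exactly the same mean of $P^{\otimes m}$. Their means of $F$ differ by at least $29\varepsilon/(1+\varepsilon)\ge20\varepsilon$. Lemma A.4 now provides the two instances. Shorter sessions are prefixes of these, so the claim holds for all $m\le m_0$.

(b) By the proof of (a), we may assume $m>m_0$. Proposition A.2 then gives $\|\Delta\|_1\le14e^{-c_1\Lambda/L^2}$. A learner that succeeds with probability $2/3$ on both instances of Lemma A.4 distinguishes them, which forces $n\|\Delta\|_1/2\ge1/3$. Thus $n\ge e^{c_1\Lambda/L^2}/21$. The hypothesis on $m$ gives $\Lambda/L^2\ge1/c_0$, so the factor $1/21$ is absorbed when $c_0$ is small. ∎

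### A.2 Proof of Theorem 4.3

#### A.2.1 Proof of Lemma 4.1

Given $Z$, draw $Y>0$ with $Y^2\sim\chi^2_{2Z+1}$. Then
$$\mathbb Ee^{-tY^2}=(1+2t)^{-1/2}\exp\big(-u^2t/(1+2t)\big).$$
This is the Laplace transform of $(u+G)^2$ for a standard normal $G$, so $Y$ has the law of $|u+G|$. The plain rule is $(S,U)=(1,Y)$, with $\zeta=G$. Its noise satisfies $\mathbb E\max_b|\zeta_b|\le\sqrt{2\log(2B)}\le\sqrt{2L}$.

For the sharpened rule, let $\zeta=2Lt/\sigma$, where $t$ has density proportional to $(\sin t/t)^{2L}$. The normalizing integral is at least $\pi(2/\pi)^{2L}$, and $\int\sin^{2L}t\cdot t^{-2}dt\le\pi$. Hence $\mathbb E|t|^{2L-2}\le(\pi/2)^{2L}$. Since $L\ge2$,
$$\mathbb E\max_b|\zeta_b|\le B^{1/(2L-2)}(\pi/2)^2\cdot\frac{2L}{\sigma}\le\frac{10L}\sigma.$$

The density $g$ of $\zeta$ is even, and $\hat g$ is supported in $[-\sigma,\sigma]$. Define
$$\tilde g=\sum_{j\ge0}\frac{(-1/2)^j}{j!}\,g^{(2j)}.$$
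By Bernstein's inequality, the series converges in $L^1$ and $\|\tilde g\|_1\le e^{\sigma^2/2}$. Its Fourier transform is $e^{\omega^2/2}\hat g(\omega)$. Convolving $\tilde g$ with the standard normal density therefore gives $g$.

Draw $s$ from the density $|\tilde g|/\|\tilde g\|_1$. Set $S=\|\tilde g\|_1\operatorname{sign}\tilde g(s)$ and $U=|Y+s|$. Since $\tilde g$ is even, so is the function $y\mapsto\int H(|y+s|)\tilde g(s)\,ds$. Therefore
$$\mathbb E[SH(U)]=\mathbb E\int H(|u+G+s|)\,\tilde g(s)\,ds=\mathbb EH(|u+\zeta|).\qquad∎$$

#### A.2.2 Proof of Lemma 4.2

Condition on $(c,y)$, and write $p_b=\mu_2(b\mid c,y)\ge1/C$. Let $q_b=q_{w\mu_1}(c,y,b)$. Let $q_b^W\le q_b$ be the same quantity with $w$ replaced by $\min\{w,W\}$. Extend the session to infinitely many rounds, and let $T^\circ$ be the statistic computed without the cutoff at $M_1+M_2>m$.

**Step 1: boundedness.** For long sessions, $T^\circ=\min_b\hat q_b\in[0,1]$.

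For short sessions, multilinearity gives $|\mathsf A(z)-\prod_bz_b|\le\gamma$ on $[0,1]^B$, so $|\mathsf A|\le2$ there. The algorithm evaluates $\mathsf A$ at points $z\in[-\Gamma,\Gamma]^B$, where $\Gamma=e^{\sigma^2}$. The polynomial
$$t\mapsto\mathsf A\Big(\tfrac12\mathbf 1+t\,\frac{z-\frac12\mathbf 1}{2\Gamma+1}\Big)$$
has degree at most $D$ and is bounded by $2$ on $[-1,1]$. By Chebyshev's growth bound, its absolute value is at most $2(2t)^D$ for $t\ge1$. Taking $t=2\Gamma+1$ gives $|\mathsf A(z)|\le2(6\Gamma)^D$. Short sessions have $\sigma^2\ge50$, so $|T^\circ|\le e^{2D\sigma^2}$.

**Step 2: removing the signed weights.** By Poisson splitting, the variables computed for different actions are independent. The first count for action $b$ is $\mathrm{Poi}(u_b^2/2)$, where $u_b=\sqrt{mp_b/2}\ge1/\eta$.

Given $(c,y)$, the action $b$ is independent of $(x,a)$. So, conditionally on the first stage, the second count is $\mathrm{Poi}(u_b'^2/2)$ with
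$$u_b'^2=\frac{mp_bq_b^{W_b}}{2W_b},\qquad\text{that is,}\qquad 2\eta u_b'=\sqrt{q_b^{W_b}\,p_b/\hat p_b}.$$

Apply Lemma 4.1 to the second count conditionally, and then to the first count. This gives $\mathbb E[S_bS_b'H(\hat q_b)]=\mathbb EH(\tilde q_b)$, where
$$\tilde p_b=p_b(1+\zeta_b/u_b)^2,\qquad \tilde W_b=4C\tilde p_b,\qquad \sqrt{\tilde q_b}=\min\Big\{1,\Big|\sqrt{q_b^{\tilde W_b}p_b/\tilde p_b}+2\eta\zeta_b'\Big|\Big\},$$
and all $\zeta_b,\zeta_b'$ are independent copies of $\zeta$. Since $\mathsf A$ is multilinear, independence gives
$$\mathbb ET^\circ=\int_0^1\mathsf A\big((\Pr(\tilde q_b>t))_b\big)\,dt.$$
This is within $\gamma$ of $\int_0^1\prod_b\Pr(\tilde q_b>t)\,dt=\mathbb E\min_b\tilde q_b$.

**Step 3: accuracy.** Let $e_b=4\eta(|\zeta_b|+|\zeta_b'|)$. We claim that $\tilde q_b\le\min\{1,q_b\}+e_b$ always, and that $\tilde q_b\ge\min\{1,q_b\}-e_b$ if $w$ is covered.

Both claims are trivial when $\eta|\zeta_b|>1/2$. Otherwise $|\sqrt{p_b/\tilde p_b}-1|\le2\eta|\zeta_b|$ and $\tilde W_b\ge Cp_b$. For $\lambda,t\ge0$ we have $|\min\{1,\lambda t\}-\min\{1,t\}|\le|\lambda-1|$. Hence
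$$\Big|\sqrt{\tilde q_b}-\min\Big\{1,\sqrt{q_b^{\tilde W_b}}\Big\}\Big|\le e_b/2.$$
Both terms lie in $[0,1]$, so their squares differ by at most $e_b$. The claims follow because $q_b^{\tilde W_b}\le q_b$, with equality for covered $w$.

By Lemma 4.1 and the choice of parameters, $\mathbb E\max_be_b\le8\eta\,\mathbb E\max_b|\zeta_b|\le\gamma$ for both long and short sessions.

**Step 4: the cutoff.** A Chernoff bound gives $\Pr(M_1+M_2>m)\le e^{-m/6}$. So $|\mathbb ET_w-\mathbb ET^\circ|\le T_{\max}e^{-m/6}$.

For short sessions, $\sigma^2=12800L^2C/(m\gamma^2)$, and the hypothesis on $m$ gives $2D\sigma^2\le m/12$. In both cases $m\ge12/\gamma$, so the bias from the cutoff is at most $e^{-m/12}\le\gamma$.

Adding the three errors and averaging over $(c,y)$ proves the lemma. ∎

#### A.2.3 Completing the Proof

In both cases of Theorem 4.3, the hypothesis of Lemma 4.2 holds. In case (a), $T_{\max}^2\le\exp(KL^2\sqrt\ell\,\Lambda)$. In case (b), sessions are long and $T_{\max}=1$.

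**Step 1: concentration.** We have $|\mathcal W|\le(1+C/\gamma)^d$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$,
$$|\bar T_w-\mathbb ET_w|\le\gamma\qquad\text{for all }w\in\mathcal W.$$

The triples $(c,x,a)$ in the first rounds are i.i.d. on at most $d$ points. The mean $\ell_1$ error of their empirical law is at most $\sqrt{d/n}$. By McDiarmid's inequality, with probability at least $1-\delta/2$ the error is at most $\sqrt{d/n}+\sqrt{2\log(2/\delta)/n}$. By the triangle inequality, $\|\hat\mu_1-\mu_1\|$ is at most twice this error, and hence at most $\gamma/C$. We assume both events from now on.

**Step 2: a covered competitor.** Let $w^\star=\pi_1^\star/\mu_1$, and set it to zero where $\rho(c,x)\mu_1(a\mid c,x)=0$. By (1), $w^\star$ is covered and at most $C$, and $w^\star\mu_1=\pi_1^\star$ wherever $\rho(c,x)>0$.

At each $(c,x)$, divide $w^\star$ by $\max\{1,\sum_aw^\star\hat\mu_1\}$ and round down to the grid. The result $w^\circ\in\mathcal W$ is covered and satisfies the constraint in line 3 of Algorithm 1. The divisor is at most $1+C\sum_a|\hat\mu_1-\mu_1|$, so
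$$\|w^\circ\mu_1-\pi_1^\star\|\le C\|\hat\mu_1-\mu_1\|+\gamma\le2\gamma.$$

**Step 3: the gap.** Since $v$ is monotone and 1-Lipschitz, Lemma 4.2 gives
$$v(\hat\pi_1)\ge v(\hat w\mu_1)-\gamma\ge\bar T_{\hat w}-5\gamma\ge\bar T_{w^\circ}-5\gamma\ge v(w^\circ\mu_1)-9\gamma\ge V^\star-11\gamma.$$
As $11\gamma=\varepsilon$, the theorem follows. ∎
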